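# The Price of Scale-Free Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well Mirror Descent can adapt to unknown norms of the loss vectors when its step sizes may depend arbitrarily on the data. In dimension at least two, every regularizer of Legendre type and every deterministic step-size rule incur regret $\Omega(T^{2/3})$, measured in units of the largest loss norm. This holds even if the number of rounds $T$ is known, and a scale-free rule on the Euclidean ball matches it. The optimal regret is $\Theta(T^{3/4})$ for unconstrained gradient descent and $\Theta(T/\ln T)$ for negative entropy. With the same regularizers, Follow the Regularized Leader has regret $O(\sqrt T)$.

## 1. Introduction

In Online Linear Optimization, a learner picks a point $w_t$ in a convex set, is shown a vector $\ell_t$, and pays $\langle \ell_t,w_t\rangle$. Its regret is its total payment minus that of a fixed competitor. If the horizon $T$ and the largest norm $G$ of the loss vectors are known, Mirror Descent (MD) [2, 3] and Follow the Regularized Leader (FTRL) both have regret $O(G\sqrt T)$.

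Orabona and Pál [1] remove the need to know $G$ by using *scale-free* algorithms, whose decisions are invariant under a common positive rescaling of the losses. Their SOLO FTRL works with every strongly convex regularizer. Their Scale-Free MD needs a bounded Bregman divergence, and they give two examples in which it fails without one.

Both examples concern a single step-size formula. This leaves open whether better step sizes would close the gap between MD and FTRL. We show that they cannot, and we find exactly how much they can achieve (Table 1).

| Regularizer and decision set | Scale-Free MD [1] | Best step sizes **[this paper]** | SOLO FTRL [1] |
|---|---|---|---|
| Best Legendre regularizer on the ball | – | $\Theta(T^{2/3})$ | $O(\sqrt T)$ |
| $\frac12\lVert w\rVert_2^2$ on $\mathbb R^d$ | $\Omega(T^{3/2})$ | $\Theta(T^{3/4})$ | $O(\sqrt T)$ |
| Negative entropy on the simplex | $\Omega(T)$ | $\Theta(T/\ln T)$ | $O(\sqrt T)$ |

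*Table 1: Worst-case regret divided by the unknown $G$. In the first two rows, $d\ge2$ and competitors lie in the unit ball. In the last row, $d\ge3$ is fixed.*

### 1.1. Previous results

The closest results are Theorems 3 and 4 of [1], which treat the AdaGrad-style step size [4]. Orabona [5, Section 5.2] extends the unconstrained example to polynomially decreasing step sizes. Fang et al. [6] and Jacobsen and Cutkosky [7] avoid the difficulty by changing the update so that it pulls the iterate toward a fixed point. Meunier and Hendrickx [8] allow arbitrary data-dependent steps, but for projected gradient descent with known $G$, where the rate is $\sqrt T$.

Cutkosky and Boahen [9] and Mhammedi and Koolen [10] prove lower bounds for unknown $G$. These hold for all algorithms, so they cannot separate MD from FTRL. We borrow from this line of work the idea of raising the loss norm until the past becomes negligible.

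### 1.2. Overview of the Results

Suppose the loss norms vary by a factor of at most $\kappa$, and let $\Lambda=1+\ln\kappa$. Section 3 shows that the best regret over all regularizers and step-size rules is
$$\Theta\big(\min\{T^{2/3},\sqrt{T\Lambda}\}\big).$$
The constants are absolute, so the regularizer may also depend on $T$. The proof rotates the loss vector in a way that forces the iterate outward. It then makes the learner pay for the way back.

Section 4 shows that the best regret of gradient descent is
$$\Theta\big(\min\{T^{3/4},\Lambda\sqrt T\}\big).$$
The rate $T^{3/4}$ is attained by a scale-free rule that does not know $T$. So the first counter-example of [1] can be partly overcome by step sizes alone.

Section 5 shows that the second cannot. With negative entropy, every scale-free rule that does not know $T$ has linear regret for infinitely many $T$.

## 2. Notation and Preliminaries

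Let $K\subseteq\mathbb R^d$ be non-empty, closed and convex. A *regularizer* is a lower semi-continuous, strongly convex function $R:K\to\mathbb R$. Its conjugate $R^*(\theta)=\max_{w\in K}(\langle\theta,w\rangle-R(w))$ is finite, convex and differentiable, and $\nabla R^*(\theta)$ is the maximizer [1, Proposition 2]. We write
$$\operatorname{Regret}_T(u)=\sum_{t=1}^T\langle\ell_t,w_t-u\rangle,\qquad L_t=\sum_{s\le t}\ell_s,\qquad G_t=\max_{s\le t}\|\ell_s\|.$$
In Sections 3 and 4, the norm is Euclidean and the competitor set $U\subseteq K$ is the unit ball. In Section 5, losses are measured in $\|\cdot\|_\infty$ and $U=K$ is the simplex.

### 2.1. Mirror Descent with Arbitrary Step Sizes

A *rule* chooses $\eta_t\ge0$ as any deterministic function of $\ell_1,\dots,\ell_t$. The algorithm is
$$\theta_1=0,\qquad w_t=\nabla R^*(\theta_t),\qquad \theta_{t+1}=\theta_t-\eta_t\ell_t. \tag{1}$$

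We say $R$ is of *Legendre type* if it is differentiable on the relative interior of $K$ and has no subgradients on the relative boundary. In that case (1) is Algorithm 2 of [1] with $R_t=R/\eta_t$. Both counter-examples of [1] are of this type. For other regularizers, (1) is the lazy form of MD, and our results concern that form.

For $\kappa\in[1,\infty]$, define
$$W_T(\kappa)=\sup_{\ell_1,\dots,\ell_T}\ \sup_{u\in U}\frac{\operatorname{Regret}_T(u)}{G_T}.$$
The supremum is over sequences with $G_T>0$ whose non-zero norms are within a factor $\kappa$ of each other. For a scale-free algorithm, $W_T(\infty)$ is the worst-case regret over losses of norm at most one.

Our lower bounds apply to all rules, including those tuned to $T$ and $\kappa$. Our upper bounds use scale-free rules. These rules skip zero losses, which only shortens the sums in their analysis, so there we assume $\ell_t\ne0$.

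### 2.2. Blocks

Our adversaries divide time into consecutive blocks $0,1,2,\dots$. In each round they choose a *unit* vector $\ell$, and in block $i$ they send the loss $33^i\ell$. The iterate then moves from $\theta$ to $\theta-\eta\ell$ for some $\eta\ge0$. Since the rule is deterministic, this adaptive construction yields a fixed loss sequence.

The *unscaled regret* of a round is $\langle\ell,w-u\rangle$. Call a block *costly* if the unscaled regret in each of its rounds is at least $-2$ against every $u\in U$, and at least $1/8$ against one $u\in U$ fixed for the block.

**Lemma 1 (Blocks).** *Let $r=W_T(\kappa)<\infty$ and $33^i\le\kappa$, and suppose blocks $0,\dots,i-1$ are costly. Up to any time $t\le T$, the total unscaled regret of block $i$ against any $u\in U$ is at most $2r$. If block $i$ is also costly, it contains at most $16r$ of the first $T$ rounds.*

*Proof.* Use induction on $i$. Stop the sequence inside block $i$ and pad it with zeros. The total regret is at most $33^ir$. Earlier blocks contribute at least $-32r\sum_{j<i}33^j\ge-33^ir$. This proves the first claim, which implies the second. ∎

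## 3. Lower Bound for Every Regularizer

**Theorem 1 (Lower Bound).** *There is an absolute constant $c>0$ such that the following holds. If $d\ge2$ and $K$ contains the unit ball, then for every regularizer, every rule, every $T\ge1$ and every $\kappa\in[1,\infty]$,*
$$W_T(\kappa)\ge c\min\{T^{2/3},\sqrt{T\Lambda}\}.$$

The proof uses only a two-dimensional disk of competitors. By translation and scaling, it applies whenever the competitor set contains a disk, with $c$ multiplied by the radius. The bound cannot be improved.

**Theorem 2 (Matching Regret Bound).** *Let $K$ be the unit ball and $R(w)=1-\sqrt{1-\|w\|^2}$, which is of Legendre type. For every $T$ and $\kappa$, some scale-free rule satisfies*
$$W_T(\kappa)\le\min\{4.5\,T^{2/3},\ 2\sqrt{T\Lambda}\}.$$

### 3.1. Proof of the Lower Bound

All losses will lie in the plane spanned by $e_1,e_2$. The restriction of $R^*$ to this plane has bounded sublevel sets, because $\pm e_1,\pm e_2\in K$. Move the origin of the $\theta$-plane to a minimizer of this restriction and subtract the minimum value. We obtain a convex differentiable $\Phi:\mathbb R^2\to[0,\infty)$ with $\Phi(0)=0$. The initial iterate is now arbitrary. Only the projection of the decision onto the plane matters, and we denote it by $w=\nabla\Phi(\theta)$.

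For $H>0$, let
$$\rho(H)=\max\{\|\theta\|:\Phi(\theta)\le H\}.$$
This function is positive and non-decreasing. Since $\Phi(s\theta)\le s\Phi(\theta)$ for $s\in[0,1]$, the ratio $\rho(H)/H$ is non-increasing. Convexity also gives $\Phi(\theta)\le\langle\theta,w\rangle$. Hence
$$\Phi(\theta)\ge H\quad\Longrightarrow\quad\|w\|\ge H/\rho(H). \tag{2}$$

**Lemma 2 (Outward Spiral).** *The adversary has a strategy whose blocks are all costly and which has the following property. Let $H_j$ be the value of $\Phi$ at the end of block $7j$, whenever that block ends. Then $H_0>0$ and*
$$H_j-H_{j-1}\ge\rho(H_j)/16\qquad(j\ge1).$$

*Proof.* The adversary maintains a unit vector $g$ and plays $\ell=-g$. In block $0$, which may be empty, it keeps $g$ fixed until $\langle g,w\rangle\ge1/4$. The unscaled regret against $u=g$ is at least $3/4$ per round.

At the end of block $0$, and after every later update, it rotates $g$ counterclockwise through the smallest non-negative angle that makes $\langle g,w\rangle=1/4$. Such an angle exists. An update moves $\theta$ in direction $g$, which cannot decrease $\langle g,\nabla\Phi(\theta)\rangle$, and a half-turn of $g$ would reverse the sign of this inner product.

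A block ends as soon as $g$ has rotated by more than $\pi/3$ since the block's first round. Take $u$ to be the vector $g$ used in that first round. Each round of the block then has unscaled regret $\langle g,u\rangle-1/4\ge1/4$. In all blocks, the unscaled regret against any point of $U$ is at least $-5/4$ per round. So all blocks are costly. Also $H_0>0$, because $w\ne0$ at the end of block $0$.

Now view the play after block $0$ as a continuous motion of the pair $(\theta,g)$, in which translations of $\theta$ along $g$ alternate with rotations of $g$. At every moment,
$$\langle g,\nabla\Phi(\theta)\rangle\ge1/4. \tag{3}$$
In particular, $\Phi$ grows by at least a quarter of the distance that $\theta$ travels.

Consider blocks $7j-6,\dots,7j$, and write $\rho=\rho(H_j)$. Suppose that $H_j-H_{j-1}<\rho/16$. Then $\theta$ travels less than $\rho/4$ during these blocks.

The set $\{\Phi\le H_j\}$ contains $0$ and a point of norm $\rho$. One of these two points, call it $z$, is at distance at least $\rho/2$ from the position of $\theta$ at the start of these blocks. Throughout the motion, therefore, $\|z-\theta\|>\rho/4$, and the direction of $z-\theta$ stays within $\pi/6$ of its initial direction.

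Meanwhile $g$ rotates by more than $7\pi/3$. By continuity, at some moment $g$ points from $\theta$ exactly at $z$. At that moment, convexity and (3) give
$$H_j\ge\Phi(z)\ge\Phi(\theta)+\tfrac14\|z-\theta\|>H_{j-1}+\rho/16,$$
a contradiction. ∎

The next lemma shows that no step size can undo this growth quickly.

**Lemma 3 (Slow Return).** *Let $\gamma>0$, $\epsilon\in(0,1]$ and $\Psi(\theta)=\Phi(\theta)+\gamma\|\theta\|$. If $\|w\|\ge\gamma$, there is a unit vector $\ell$ with $\langle\ell,w\rangle=\gamma\epsilon$ and*
$$\Psi(\theta-\eta\ell)\ge\Psi(\theta)-2\gamma\epsilon^2\|\theta\|\qquad\text{for all }\eta\ge0.$$

*Proof.* Choose a unit vector $\xi\perp w$ with $\langle\xi,\theta\rangle\le0$. Put $a=\gamma\epsilon/\|w\|\le\epsilon$ and $\ell=a\,w/\|w\|+\sqrt{1-a^2}\,\xi$. Then $\langle\ell,w\rangle=\gamma\epsilon$ and $\langle\ell,\theta\rangle\le\epsilon\|\theta\|$.

Since $w\neq0$, we have $\theta\ne0$ and can write $\eta=s\|\theta\|$. By convexity,
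$$\Phi(\theta-\eta\ell)\ge\Phi(\theta)-\gamma\epsilon s\|\theta\|.$$
By Cauchy–Schwarz with the unit vector $(\sqrt{1-\epsilon^2},\epsilon)$,
$$\frac{\|\theta-\eta\ell\|}{\|\theta\|}\ge\sqrt{(1-\epsilon^2)+(s-\epsilon)^2}\ge1-2\epsilon^2+\epsilon s.$$
Multiply the second display by $\gamma\|\theta\|$ and add it to the first. ∎

*Proof of Theorem 1.* Let $r=W_T(\kappa)$, which we may assume finite. Losses $\pm e_1$ with independent random signs and Khinchin's inequality give $r\ge\sqrt{T/2}$, as in [1, Theorem 5]. Set
$$k=\Big\lfloor\min\Big\{\frac T{256r},\frac{\ln\kappa}{32}\Big\}\Big\rfloor,\qquad n=\lceil T/2\rceil.$$
Then $k\le n$ and
$$k+1\ge\min\Big\{\frac T{256r},\frac\Lambda{33}\Big\}. \tag{4}$$

If $k\ge1$, run blocks $0,\dots,7k$ of Lemma 2. We have $33^{7k+1}\le e^{32k}\le\kappa$. By Lemma 1, these blocks end within $8k\cdot16r\le T/2$ rounds. This leaves room for a *final block* of $n$ rounds, whose unscaled regret against $u=0$ is at most $2r$.

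Suppose $k\ge3$. In the final block, use Lemma 3 with
$$\gamma=\frac1{16},\qquad m=\Big\lceil\frac n{k-2}\Big\rceil,\qquad\epsilon=\frac1{\sqrt{2m}}.$$
We check that the lemma remains applicable for $n$ rounds.

Assume $\Psi(\theta)\ge H$, where $H\in[H_{j-1},H_j]$ and $3\le j\le k$. Then $\Phi(\theta)\ge H_1$, since otherwise $\Psi(\theta)<H_1+\rho(H_1)/16\le H_2$. Lemma 2 gives $\rho(H_1)\le16H_1$, so $\|w\|\ge1/16$ by (2), and Lemma 3 applies.

Moreover, $\|\theta\|\le\rho(\Psi(\theta))\le\Psi(\theta)\rho(H)/H$ and $\rho(H)\le16H$. So the next iterate $\theta'$ satisfies
$$\Psi(\theta')\ge\Psi(\theta)\Big(1-\frac{\rho(H)}{16mH}\Big)\ge H-\frac{\rho(H)}{16m}\ge H-\frac{H_j-H_{j-1}}m.$$
Thus, starting from $\Psi\ge H_j$, we can play $m$ rounds and still have $\Psi\ge H_{j-1}$. The final block starts with $\Psi\ge H_k$, so it can last $(k-2)m\ge n$ rounds.

Each round costs $\gamma\epsilon$. Using $m\le2n/(k-2)$ and $k-2\ge(k+1)/4$, we get
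$$2r\ge\frac n{16\sqrt{2m}}\ge\frac{\sqrt{n(k-2)}}{32},\qquad\text{and hence}\qquad r\ge\frac{\sqrt{T(k+1)}}{200}.$$
The last inequality also holds for $k\le2$, because $r\ge\sqrt{T/2}$. By (4), either $r^3\ge T^2/(256\cdot200^2)$ or $r^2\ge T\Lambda/(33\cdot200^2)$. ∎

### 3.2. Proof of the Matching Regret Bound

*Proof of Theorem 2.* Let $N_t=\sqrt{1+\|\theta_t\|^2}$, so that $w_t=\theta_t/N_t$. Fix $u\in K$ and put $F_t=N_t-\langle\theta_t,u\rangle\in[0,2N_t]$. Concavity of the square root gives
$$F_{t+1}\le F_t-\eta_t\langle\ell_t,w_t-u\rangle+\frac{\eta_t^2\|\ell_t\|^2}{2N_t}.$$
Divide by $\eta_t>0$ and sum by parts, with $1/\eta_0=0$:
$$\operatorname{Regret}_T(u)\le\sum_{t=1}^TF_t\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)+\sum_{t=1}^T\frac{\eta_t\|\ell_t\|^2}{2N_t}. \tag{5}$$
Both rules below keep $\eta_t\le\alpha N_t/G_t$, so the second sum is at most $\alpha TG_T/2$.

*First rule.* Let $\alpha=T^{-1/3}$ and $\eta_t=a_t/G_t$. Here $a_1=\alpha^2$, and $a_t$ is the point of $[\alpha^2N_t,\alpha N_t]$ nearest to $a_{t-1}$. With $G_0=0$ and $a_0=a_1$,
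$$\frac1{\eta_t}-\frac1{\eta_{t-1}}=\frac{G_t-G_{t-1}}{a_t}+G_{t-1}\Big(\frac1{a_t}-\frac1{a_{t-1}}\Big). \tag{6}$$
Since $F_t/a_t\le2/\alpha^2$, the first terms of (6) contribute at most $2G_T/\alpha^2$ to (5).

The second term is positive only when $a_t<a_{t-1}$. In that case $a_t=\alpha N_t$, so it contributes at most $(2G_T/\alpha)\ln(a_{t-1}/a_t)$. When instead $a_t>a_{t-1}$,
$$a_t=\alpha^2N_t\le\alpha^2(N_{t-1}+a_{t-1})\le(1+\alpha^2)a_{t-1}.$$
The total increase of $\ln a_t$ is therefore at most $\alpha^2T$. Since $a_T\ge a_1$, so is its total decrease. Altogether,
$$\operatorname{Regret}_T(u)\le G_T\Big(\frac2{\alpha^2}+2\alpha T+\frac{\alpha T}2\Big)=4.5\,G_TT^{2/3}.$$

*Second rule.* For finite $\kappa$, let $\alpha=2\sqrt{\Lambda/T}$ and $\eta_t=\min_{s\le t}\alpha N_s/G_s$. In the first sum of (5), the term $t=1$ is at most $2G_T/\alpha$. A later term vanishes unless $\eta_t=\alpha N_t/G_t$, so it is at most $(2G_T/\alpha)\ln(\eta_{t-1}/\eta_t)$. Finally, $\eta_1/\eta_T\le G_T/G_1\le\kappa$. The regret is at most $G_T(2\Lambda/\alpha+\alpha T/2)=2G_T\sqrt{T\Lambda}$. ∎

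## 4. Scale-Free Gradient Descent

We now take $K=\mathbb R^d$. For $R(w)=\frac12\|w\|^2$, update (1) is gradient descent, $w_{t+1}=w_t-\eta_t\ell_t$. Our lower bound also covers fixed preconditioners and the regularizers $\frac12\|w\|_p^2$ with $1<p\le2$.

**Theorem 3 (Lower Bound for Gradient Descent).** *Let $d\ge2$, and let $R$ be a regularizer on $\mathbb R^d$ with $R(sw)=s^2R(w)$ for all $s\ge0$. For an absolute constant $c>0$, every rule satisfies*
$$W_T(\kappa)\ge c\min\{T^{3/4},\Lambda\sqrt T\}.$$

**Theorem 4 (Regret of Gradient Descent).** *For $R(w)=\frac12\|w\|^2$, a single scale-free rule satisfies, for all $T$ and all $u\in\mathbb R^d$,*
$$\operatorname{Regret}_T(u)\le\big(\tfrac12\|u\|^2+10\big)\,G_T\,T^{3/4}.$$
*For each $T$, another scale-free rule satisfies $W_T(\kappa)\le10\Lambda\sqrt T$ for all $\kappa$.*

### 4.1. Proof of the Lower Bound

*Proof of Theorem 3.* Keep $r,k,n$ and blocks $0,\dots,7k$ from the proof of Theorem 1, and suppose $k\ge1$. Now $R^*$ is minimized at $0$ and homogeneous of degree two, so $\rho(H)=\beta\sqrt H$ for some $\beta>0$. Lemma 2 gives $\sqrt{H_j}-\sqrt{H_{j-1}}\ge\beta/32$. In the final block, use Lemma 3 with
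$$\gamma=\frac{\sqrt{H_k}}{2\beta}\ge\frac k{64},\qquad\epsilon=\frac1{2\sqrt n}.$$

If $\Phi<H_k/4$, then $\Psi<H_k/2$. So $\Psi\ge H_k/2$ implies $\Phi\ge H_k/4$, and then $\|w\|\ge\gamma$ by (2). Each round multiplies $\Psi$ by at least $1-2\epsilon^2=1-1/(2n)$. Starting from $\Psi\ge H_k$, we therefore keep $\Psi\ge H_k/2$ for all $n$ rounds.

It follows that $2r\ge n\gamma\epsilon\ge k\sqrt n/128$, and so $r\ge(k+1)\sqrt T/750$. This also holds for $k=0$. Inequality (4) finishes the proof. ∎

### 4.2. Proof of the Regret Bound

The rule imitates FTRL. When FTRL strengthens its regularizer, its iterate shrinks toward the origin, and gradient descent cannot make that move. Our rule removes the resulting discrepancy along $\ell_t$ whenever it has caused a loss. This correction is a projection onto a half-space, as in Agmon's relaxation method [11].

Let $0<\lambda_1\le\lambda_2\le\cdots$, where $\lambda_t$ depends on $\ell_1,\dots,\ell_t$, and put $\lambda_0=\lambda_1$. Define
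$$z_t=-\frac{L_{t-1}}{\lambda_{t-1}},\qquad\eta_t=\frac1{\lambda_t}+\frac{\max\{0,\langle\ell_t,w_t-z_t\rangle\}}{\|\ell_t\|^2}. \tag{7}$$

**Lemma 4 (Tracking).** *Let $A=G_T\sqrt T$ and $\delta_t=1/\lambda_{t-1}-1/\lambda_t$. Rule (7) satisfies*
$$\operatorname{Regret}_T(u)\le\frac{\lambda_T}2\|u\|^2+\sum_{t=1}^T\frac{\|\ell_t\|^2}{2\lambda_t}+\sum_{t=1}^TE_t,\qquad E_t=\delta_t\|L_{t-1}\|\Big(2A-\frac{\|L_{t-1}\|}2\Big).$$

*Proof.* Let $v_t=w_t-z_t$, $\hat\ell_t=\ell_t/\|\ell_t\|$ and $\mu_t=\max\{0,\langle\hat\ell_t,v_t\rangle\}$. Then $v_1=0$, and
$$v_{t+1}=v_t-\mu_t\hat\ell_t-\delta_tL_{t-1},\qquad\|v_t-\mu_t\hat\ell_t\|^2=\|v_t\|^2-\mu_t^2.$$
By the triangle inequality, $(\|v_{t+1}\|^2+\sum_{s\le t}\mu_s^2)^{1/2}$ grows by at most $\delta_t\|L_{t-1}\|$ in round $t$. Hence
$$\sum_t\langle\ell_t,v_t\rangle\le A\Big(\sum_t\mu_t^2\Big)^{1/2}\le A\sum_t\delta_t\|L_{t-1}\|.$$
Expanding the increments of $\|L_t\|^2/(2\lambda_t)$ gives
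$$\sum_t\langle\ell_t,z_t\rangle=-\frac{\|L_T\|^2}{2\lambda_T}+\sum_t\frac{\|\ell_t\|^2}{2\lambda_t}-\sum_t\delta_t\Big(\frac{\|L_{t-1}\|^2}2+\langle\ell_t,L_{t-1}\rangle\Big).$$
Add the last two displays. Then use $\|\ell_t\|\le A$ and $-\langle L_T,u\rangle\le\|L_T\|^2/(2\lambda_T)+\lambda_T\|u\|^2/2$. ∎

*Proof of Theorem 4.* Both choices of $\lambda_t$ below scale linearly with the losses, so (7) is scale-free.

First take $\lambda_t=G_tt^{3/4}$. Exchanging the order of summation,
$$\sum_t\delta_t\|L_{t-1}\|\le\sum_s\frac{\|\ell_s\|}{\lambda_s}\le4T^{1/4}.$$
The two sums in Lemma 4 are thus at most $2G_TT^{1/4}$ and $8G_TT^{3/4}$. This proves the first claim.

Next take $\lambda_t=\max\{G_t\sqrt T,\frac14\max_{s<t}\|L_s\|\}$ and $\|u\|\le1$. The first sum in Lemma 4 is at most $A/2$. Also $\|L_{t-1}\|\le5\lambda_{t-1}$, so $E_t\le10A\ln(\lambda_t/\lambda_{t-1})$. Rounds with $\lambda_t\le2A$ therefore contribute at most $10A\ln(2\kappa)$ to $\sum_tE_t$.

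If $\lambda_t>2A$ and $\delta_t>0$, then $\|L_{t-1}\|=4\lambda_t$, and
$$E_t\le-4\lambda_t^2\delta_t\le-4(\lambda_t-\lambda_{t-1}).$$
These rounds contribute at most $-4\max\{0,\lambda_T-2A\}$. Together with the term $\lambda_T/2$, they give at most $A$. The regret is at most $A(3/2+10\ln(2\kappa))\le10A\Lambda$. ∎

## 5. Negative Entropy

On the simplex with negative entropy, (1) is the multiplicative update $w_{t+1,i}\propto w_{t,i}e^{-\eta_t\ell_{t,i}}$. Here step sizes can do very little. The proof is in Appendix A.

**Theorem 5 (Negative Entropy).** *Let $d\ge3$ and $T\ge8$.*

1. *Every rule satisfies $W_T(\infty)\ge T/(32\lceil\log_2T\rceil)$.*
2. *Some scale-free rule, depending on $T$, satisfies $W_T(\infty)\le6T/\ln T+\sqrt T\ln d$.*
3. *Every fixed rule satisfies $\limsup_{t\to\infty}W_t(\infty)/t\ge1/32$.*

## 6. Conclusions

The $O(\sqrt T)$ guarantee of Scale-Free MD cannot be extended to any Legendre regularizer in dimension two or more by changing the step sizes. Not knowing the scale of the losses costs FTRL a constant factor. It costs this form of MD a factor of order at least $T^{1/6}$, even with a known horizon, and that exponent is exact.

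Our bounds concern deterministic scalar step sizes. We leave open the expected regret of randomized rules, and which exponents between $2/3$ and $1$ arise from other regularizers.

## Appendix A. Proofs for Negative Entropy

*Proof of parts 1 and 3 of Theorem 5.* We use losses $\ell=-(g_1,g_2,0,\dots,0)$. Let $p,q$ be the first two coordinates of the decision, and set
$$x=\ln\frac p{1-p-q},\qquad y=\ln\frac q{1-p-q}.$$
Initially $x=y\le0$, and an update adds $\eta g$ to $(x,y)$.

*Going out.* Alternate between two kinds of blocks. Play $g=(1/2,-1)$ until $x\ge1$, then play $g=(-1,1/2)$ until $y\ge1$. In the first kind, the unscaled regret against $e_1$ is at least $(1-p)/2\ge1/(2+2e)>1/8$ per round. The second kind is symmetric. Unscaled regret on the simplex is always at least $-2$, so all blocks are costly.

The quantity $Y=1-x-y$ starts at $1$ or more, and it grows by the same amount as the coordinate being raised. So $Y\ge2$ after the first block. At the end of any block, the other coordinate is at most $-Y$, so the next block at least doubles $Y$. After $j$ blocks, $\min\{x,y\}\le-2^j$.

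*Coming back.* By symmetry, suppose $y\le-2^j$, with $j\ge3$. We claim that the adversary can force unscaled regret at least $1/12$ in each of the next $2^j$ rounds against $u=(e_1+e_2)/2$. That regret equals $g_1(\frac12-p)+g_2(\frac12-q)$. Let $\Psi=|x|/5-y$. While $\Psi\ge4$, play as follows.

- If $|x|>1$, play $g=(-\operatorname{sign}x,-1/5)$. Then $\Psi$ does not decrease. For $x<-1$, we have $p<0.27$. For $x>1$, we have $y\le x-4$, so $p\ge(1+e^{-1}+e^{-4})^{-1}>0.72$. The regret is at least $0.22-0.1>1/12$.
- If $|x|\le1$, play $g=(\pm1,1/5)$, with the sign chosen so that $g_1(\frac12-p)\ge0$. Since $|x\pm\eta|\ge\eta-|x|$, the value of $\Psi$ falls by at most $2/5$. Here $q\le e^y\le e^{-3.8}<0.03$, so the regret is at least $0.47/5>1/12$.

Initially $\Psi\ge2^j$. So $\Psi\ge\frac35\cdot2^j>4$ for $2^j$ rounds, which proves the claim.

For part 1, let $r=W_T(\infty)$ and $j=\lceil\log_2T\rceil$. If $16rj>T/2$, we are done. Otherwise, by Lemma 1, the first $j$ blocks end by time $T/2$. A final block of $\lceil T/2\rceil$ rounds gives $2r\ge T/24$, which suffices.

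For part 3, suppose $W_t(\infty)\le ct$ for all large $t$, with $0<c<1/32$. The outward strategy does not depend on the horizon. By Lemma 1, the block in progress at a large time $t$ has lasted at most $16ct<t/2$ rounds. So every block ends, and the time $t_j$ at which the first $j$ blocks end satisfies $t_j\le t_{j-1}/(1-16c)$ for large $j$. Thus $t_j=o(2^j)$. A final block of $2^j$ rounds gives $2c(t_j+2^j)\ge2^j/12$. Letting $j\to\infty$ yields $c\ge1/24$, a contradiction. ∎

*Proof of part 2 of Theorem 5.* Take $\eta_t=a_t/G_t$ with the increasing sequence $a_t=T^{(t/T-1)/2}\in[T^{-1/2},1]$. Summing a geometric series gives $\sum_{s<t}a_s\le2a_tT/\ln T$.

Let $F_t=\sum_iu_i\ln(u_i/w_{t,i})$. Then $0\le F_t\le\ln d+2\|\theta_t\|_\infty$, so $F_t/a_t\le\sqrt T\ln d+4T/\ln T$. Hoeffding's lemma gives the standard inequality
$$\eta_t\langle\ell_t,w_t-u\rangle\le F_t-F_{t+1}+\tfrac12\eta_t^2\|\ell_t\|_\infty^2.$$
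Sum by parts as in (5). The second term of (6) is non-positive because $a_t$ increases. Therefore
$$\frac{\operatorname{Regret}_T(u)}{G_T}\le\max_t\frac{F_t}{a_t}+\frac12\sum_ta_t\le\sqrt T\ln d+\frac{5T}{\ln T}+\frac12\le\sqrt T\ln d+\frac{6T}{\ln T}.\qquad∎$$
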